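# A Regularized Newton Method with Nested Corrections: Near-Optimal Complexity without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a regularized Newton method with correction for minimizing a function that is bounded below and has a Lipschitz continuous Hessian $H$. Convexity is replaced by the weaker requirement that $H(x)+\mu\|g(x)\|I$ be positive semidefinite for all $x$ and some $\mu\ge0$, where $g$ is the gradient. The method needs no problem constants. We show that its gradient norms are summable and that it reaches $\|g\|\le\varepsilon$ within $\tilde O(\varepsilon^{-9/7})$ evaluations and linear solves, compared with $O(\varepsilon^{-3/2})$ for cubic regularization. The exponent $9/7$ is optimal for deterministic methods in unrestricted dimension. If the function is also gradient dominated of degree one, the bound becomes $\tilde O(\varepsilon^{-2/7})$, which is the optimal order for convex problems. Bounds that match up to logarithms are also obtained for weakly convex functions whose negative curvature is small relative to $\sqrt\varepsilon$.

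## 1. Introduction

The problem treated in this paper is
$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$
where $f$ is of class $C^2$ and bounded below. We write $g=\nabla f$, $H=\nabla^2f$, $g_k=g(x_k)$ and $H_k=H(x_k)$. The number $\Delta$ is an upper bound on $f(x_0)-\inf f$. All norms are 2-norms, $\log$ has base 2, and $\tilde O$ hides logarithmic factors. The letter $C$ stands for absolute constants.

Newton's method breaks down when $H_k$ is singular. The regularized Newton method [2] [3] avoids this by solving
$$(H_k+\lambda_kI)d=-g_k,\qquad \lambda_k=\mu_k\|g_k\|.\tag{1.2}$$
Li, Qin and Wang [1] added two correction steps to (1.2) and controlled $\mu_k$ by a ratio test. Their main theorem states that $\liminf\|g_k\|=0$ if $f$ is convex and bounded below and both $g$ and $H$ are Lipschitz continuous.

The convex case is now well understood. Taking $\lambda_k$ proportional to $\|g_k\|^{1/2}$ gives the rate $O(k^{-2})$ for function values [4] [5]. Acceleration gives $O(k^{-7/2})$ [6]-[8], and this is optimal [9]. To reach $\|g\|\le\varepsilon$, one needs $\tilde O(\varepsilon^{-6/7})$ evaluations for fixed $\Delta$, and $\tilde O(\varepsilon^{-2/7})$ for a fixed distance to a minimizer [10]. See [11] for lower bounds, [12] for the removal of logarithms, and [13] [14] for recent refinements.

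Without convexity, cubic regularization needs $O(\varepsilon^{-3/2})$ evaluations [15], which cannot be improved in general [16]. For nonlinear transformations of convex functions with bounded level sets, the same method needs $O(\varepsilon^{-1/2})$ evaluations to reach accuracy $\varepsilon$ in function value [15].

The step (1.2) does not itself require convexity. It only requires the regularized matrix to be positive definite. This suggests the condition
$$H(x)+(\gamma+\mu\|g(x)\|)I\succeq0\qquad\text{for all }x,\tag{1.3}$$
with $\gamma,\mu\ge0$. Convexity is the case $\gamma=\mu=0$, and weak convexity is the case $\mu=0$. A related condition on approximate Hessians appears in [19].

Our main interest is the case $\gamma=0$. For an example, let $f(x)=\omega(u(x))$, where $\omega$ is convex and both $\omega$ and $u$ are $C^2$. Suppose that the Jacobian $J$ of $u$ satisfies $\|J(x)^Tv\|\ge s\|v\|$ with $s>0$, and that $\|\sum_iv_i\nabla^2u_i(x)\|\le s'\|v\|$, for all $x$ and $v$. Then
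$$H=J^T\nabla^2\omega\,J+\sum_i\partial_i\omega\,\nabla^2u_i\succeq-s'\|\nabla\omega\|I\succeq-\frac{s'}{s}\|g\|I.\tag{1.4}$$
Thus (1.3) covers convex problems seen through an unknown change of variables, as well as least squares problems for uniformly regular nonlinear systems.

The purpose of this paper is to determine the complexity of (1.1) under (1.3). Let $L$ be the Lipschitz constant of $H$. With the convention $1/0=\infty$, put
$$\rho_*=\min\Big\{\frac\Delta\varepsilon,\frac1\mu,\frac\varepsilon\gamma\Big\},\qquad Q=\frac{\Delta}{\varepsilon\rho_*}\Big(\frac{L\rho_*^2}{\varepsilon}\Big)^{2/7}=L^{2/7}\max\Big\{\frac{\Delta^{4/7}}{\varepsilon^{6/7}},\frac{\Delta\mu^{3/7}}{\varepsilon^{9/7}},\frac{\Delta\gamma^{3/7}}{\varepsilon^{12/7}}\Big\}.\tag{1.5}$$
We keep the step (1.2), replace the corrections and the acceptance test of [1], and prove the following results. None of them needs a Lipschitz gradient.

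1. If $\gamma=0$, then for any initial parameters $\sum_k\|g_k\|<\infty$, and $\|g_k\|\le\varepsilon$ is reached after $\tilde O(\varepsilon^{-9/7})$ evaluations.
2. If in addition $f-\inf f\le R\|g\|$ on the initial level set, then $\tilde O(\varepsilon^{-2/7})$ evaluations suffice.
3. For general $\gamma$ and $\mu$ with $L\rho_*^2\ge C\varepsilon$, suitably chosen initial parameters give $\tilde O(Q)$ evaluations. Every deterministic method needs $\Omega(Q)$ evaluations in high dimension.

For convex functions these bounds recover the known exponents. For $\gamma=0$ and $\mu>0$, the best earlier exponents we know of in items 1 and 2 are $3/2$ and $1/2$, both from [15].

Several of our tools are known. Applying an accelerated method to the proximal subproblems of a weakly convex function is an idea of [18], and for $\mu=0$ it could be combined directly with [7] or [8]. Our inner iteration is Güler's accelerated proximal point method [21]. We bound the total cost of its subproblems through the sum of squared displacements, as in [7]. Lemma 2.1 gives an inequality of the type that defines Poliquin's primal lower nice functions [20]. The count of outer iterations follows [22], and the lower bound adapts the chain construction of [17].

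The new difficulty arises when $\mu>0$. An accelerated method visits points whose gradients are much larger than $\varepsilon$, and at such points the proximal subproblem need not be convex. We therefore accelerate only for a short time, and solve each resulting subproblem by the same procedure. Most subproblems live on smaller balls, where longer runs are safe. The safe length grows doubly exponentially with the depth, so the nesting costs only a polylogarithmic factor.

Section 2 gives the algorithm and its convergence analysis. Section 3 constructs the examples that prove the lower bound, and Section 4 contains some closing remarks.

## 2. The Algorithm and Its Global Convergence

We describe the correction first and the outer iteration next. One *evaluation* means computing $f$, $g$ and $H$ at one point. Each evaluation is followed by at most one linear solve.

For $\sigma>0$ and $c\in\mathbb R^n$, let
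$$F_{\sigma,c}(x)=f(x)+\frac\sigma2\|x-c\|^2.$$
The Newton step for this function at $z$ is the solution of
$$(H(z)+\sigma I)d=-g(z)-\sigma(z-c).\tag{2.1}$$
Up to an additive constant,
$$F_{\sigma,c}+\frac\lambda2\|\cdot-y\|^2=F_{\sigma+\lambda,c'},\qquad c'=\frac{\sigma c+\lambda y}{\sigma+\lambda}.\tag{2.2}$$

The procedure $\mathrm{Corr}(\sigma,c,z,\rho)$ looks for a stationary point of $F_{\sigma,c}$ within distance $\rho$ of $z$. The outer iteration supplies three positive numbers $M,\bar\sigma,\bar\rho$, which stay fixed during the recursion. We set
$$\delta=2^{-160}\min\{\bar\rho,\bar\sigma/M\},\qquad \nu=1+\lceil\log(\bar\rho/\delta)\rceil.\tag{2.3}$$
The numerical constants are chosen only to make the proofs easy to check.

**Procedure 2.1.** $\mathrm{Corr}(\sigma,c,z,\rho)$

Step 1. Put $\xi=M\rho/\sigma$. If $\xi\le1/4$, take $\nu$ successive steps $z:=z+d$ given by (2.1) and return $z$. If a singular matrix is met, return the current $z$ at once.

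Step 2. Set $z_0=v_0=z$ and
$$a=\max\{160,\log\xi\},\quad b=160+\log\frac{\bar\rho}\rho,\quad K=4^{\lfloor\min\{a,b\}/8\rfloor},\quad\lambda=\frac{\sigma K^2}{64},\quad\sigma'=\sigma+\lambda,\quad\eta=\frac{\rho}{K^{3/2}}.$$

Step 3. For $i=1,\dots,K$ do the following.

(a) Set
$$y_i=\frac{(i-1)z_{i-1}+2v_{i-1}}{i+1},\qquad c_i=\frac{\sigma c+\lambda y_i}{\sigma'}.$$

(b) Run in increasing order through those radii $r\in\{\eta,2\eta,4\eta,\dots,\rho\}$ that satisfy
$$\sum_{j<i}j^2r_j^2+i^2r^2\le25\rho^2.\tag{2.4}$$
For each of them compute $x=\mathrm{Corr}(\sigma',c_i,y_i,r)$, until
$$\|x-y_i\|\le2\rho\quad\text{and}\quad\|\nabla F_{\sigma',c_i}(x)\|\le\sigma'\delta/3.\tag{2.5}$$
If no radius gives (2.5), return $z$.

(c) Set $r_i=r$, $z_i=x$ and $v_i=v_{i-1}+\frac i2(z_i-y_i)$.

Step 4. Return $\mathrm{Corr}(\sigma,c,z_K,\rho/2)$.

Since $K\ge2^{40}$, each recursive call at least halves $\xi$. The procedure therefore terminates for every input.

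A trial point $x$ is accepted in the outer iteration if
$$f(x_k)-f(x)\ge\frac{\|g(x)\|^2}{4\sigma_k}.\tag{2.6}$$

**Algorithm 2.1**

Step 1. Choose $x_0\in\mathbb R^n$, $\varepsilon\ge0$, $\rho_0>0$ and $M_0>0$. Set $k:=0$.

Step 2. Stop if $\|g_k\|\le\varepsilon$.

Step 3. Put $\sigma_k=8\|g_k\|/\rho_k$. If $H_k+\sigma_kI$ is nonsingular, solve $(H_k+\sigma_kI)d=-g_k$. If $x=x_k+d$ satisfies (2.6), go to Step 5.

Step 4. Compute $x=\mathrm{Corr}(\sigma_k,x_k,x_k,\rho_k)$ with $(M,\bar\sigma,\bar\rho)=(M_k,\sigma_k,\rho_k)$.

Step 5. Set
$$(x_{k+1},\rho_{k+1},M_{k+1})=\begin{cases}(x,\rho_k,M_k),&\text{if }x\text{ satisfies (2.6)},\\(x_k,\rho_k/2,2M_k),&\text{otherwise}.\end{cases}$$
Increase $k$ by one and return to Step 2.

An iteration is called *successful* if the first case of Step 5 occurs. Every call of Procedure 2.1 made by the algorithm has $\sigma\ge\bar\sigma$ and $\rho\le\bar\rho$, and we consider only such calls.

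The analysis uses the following assumption.

**Assumption 2.1.** Condition (1.3) holds, and there is $L>0$ such that
$$\|H(y)-H(x)\|\le L\|y-x\|\qquad\text{for all }x,y\in\mathbb R^n.$$

Integrating (1.3) along a segment would bring in the largest gradient on that segment. The first lemma shows that only the gradient at its starting point matters.

**Lemma 2.1.** If (1.3) holds and $\mu\|y-x\|\le1/8$, then
$$f(y)\ge f(x)+g(x)^T(y-x)-(\gamma+\mu\|g(x)\|)\|y-x\|^2.\tag{2.7}$$

**Proof.** Let $y\ne x$. Put $\kappa=\gamma+\mu\|g(x)\|$ and $r=2\|y-x\|$, so that $\mu r\le1/4$. For $s>4\kappa/3$, define on the open ball $\|h\|<r$ the function
$$\psi(h)=f(x+h)-g(x)^Th-\frac{sr^2}2\ln\Big(1-\frac{\|h\|^2}{r^2}\Big).$$
Write $t=(1-\|h\|^2/r^2)^{-1}\ge1$. At a stationary point $h$ we have $g(x+h)=g(x)-sth$. Hence (1.3) gives
$$\nabla^2\psi(h)\succeq H(x+h)+stI\succeq(st-\kappa-\mu str)I\succeq(\tfrac34s-\kappa)I\succ0.$$
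Thus every stationary point is a nondegenerate local minimizer, and so is asymptotically stable for the flow $\dot h=-\nabla\psi(h)$.

The level sets $\{\psi\le\text{const}\}$ are compact subsets of the ball. Every trajectory therefore has a stationary limit point, and by stability it converges to that point. The basins of attraction are open and disjoint, and they cover the ball. As the ball is connected, there is exactly one stationary point.

This point is $h=0$, which is consequently the global minimizer of $\psi$. The inequality $\psi(y-x)\ge\psi(0)$ reads
$$f(y)\ge f(x)+g(x)^T(y-x)-2s\ln(4/3)\|y-x\|^2.$$
Since $2\ln(4/3)<3/4$, letting $s\downarrow4\kappa/3$ proves (2.7). ♢

We next record what this means for the subproblems. Let $U(c)=\{x:\mu\|x-c\|\le1/16\}$.

**Lemma 2.2.** Let Assumption 2.1 hold, let $\sigma\ge8\gamma$, and put $F=F_{\sigma,c}$. For $x,y\in U(c)$,
$$F(y)\ge F(x)+\nabla F(x)^T(y-x)+\Big(\frac\sigma4-\mu\|\nabla F(x)\|\Big)\|y-x\|^2.\tag{2.8}$$
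Suppose that $x^*\in U(c)$ is a stationary point of $F$. Then, for $x\in U(c)$,
$$F(x)-F(x^*)\ge\frac\sigma4\|x-x^*\|^2,\qquad\|x-x^*\|\le\frac3\sigma\|\nabla F(x)\|.\tag{2.9}$$
Moreover, if $e=\|z-x^*\|\le\sigma/(4L)$, then $\nabla^2F(z)\succeq\frac\sigma2I$, and the step (2.1) satisfies
$$\|z+d-x^*\|\le e/4,\qquad\|\nabla F(z+d)\|\le\sigma e/3.\tag{2.10}$$

**Proof.** For $x\in U(c)$ we have
$$\gamma+\mu\|g(x)\|\le\gamma+\mu\sigma\|x-c\|+\mu\|\nabla F(x)\|\le\frac\sigma4+\mu\|\nabla F(x)\|.\tag{2.11}$$
Together with Lemma 2.1, this gives (2.8). The first part of (2.9) is (2.8) based at $x^*$.

Put $t=\|x-x^*\|$ and add (2.8) for the pairs $(x,x^*)$ and $(x^*,x)$. We obtain
$$\frac\sigma2t^2\le(1+\mu t)\|\nabla F(x)\|t\le\frac98\|\nabla F(x)\|t,$$
which proves the second part of (2.9).

By (1.3) and (2.11), $\nabla^2F(x^*)\succeq\frac34\sigma I$. Hence $\nabla^2F(z)\succeq\frac\sigma2I$. Taylor's formula now gives
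$$\|z+d-x^*\|\le\frac{Le^2}\sigma\le\frac e4,\qquad\|\nabla F(z+d)\|\le\frac L2\Big(\frac{5e}4\Big)^2\le\frac{\sigma e}3.$$
This is (2.10). ♢

We say that a call $\mathrm{Corr}(\sigma,c,z,\rho)$ is *admissible* if
$$M\ge L,\qquad\bar\sigma\ge8\gamma,\qquad\mu\bar\rho\le2^{-160},\tag{2.12}$$
and $F_{\sigma,c}$ has a stationary point $x^*$ with $\|z-x^*\|\le\rho$ and $\mu\|x^*-c\|\le1/32$. By (2.9), this point is unique.

**Lemma 2.3.** Under Assumption 2.1, an admissible call returns a point $x$ with
$$\|x-x^*\|\le\delta,\qquad\|\nabla F_{\sigma,c}(x)\|\le\sigma\delta/3.$$

**Proof.** Write $F=F_{\sigma,c}$ and $F^*=F(x^*)$. We use induction on the least integer $h\ge0$ such that $\xi\le2^h/4$. If $\xi\le1/4$, then by (2.10) the first $\nu-1$ Newton steps reduce the distance to $x^*$ to at most $\delta$. The last step gives both assertions.

Let $\xi>1/4$. We have $\mu\rho\le2^{-b}$ and $K\le2^{\min\{a,b\}/4}$. Also, by (2.3),
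$$\rho\ge2^{160}\xi\delta\ge\max\{2^{120},\xi^{3/4}\}\delta.$$
Therefore
$$\mu\rho K^2\le1,\qquad\delta\le\rho/K^3.\tag{2.13}$$
In particular, all points within $10\rho$ of $x^*$ belong to $U(c)$.

*The subproblems.* Suppose that $\|y_i-x^*\|\le2\rho$. Let $p_i$ minimize $F+\frac\lambda2\|\cdot-y_i\|^2$ over the closed ball of radius $3\rho$ about $y_i$. Since $F\ge F^*$ on this ball, comparison with $x^*$ gives
$$d_i:=\|p_i-y_i\|\le\|y_i-x^*\|\le2\rho.\tag{2.14}$$
So $p_i$ is an interior point, and $G_i:=\nabla F(p_i)=\lambda(y_i-p_i)$. By (2.13), $\mu\|G_i\|\le2\mu\lambda\rho\le\sigma/4$. Hence (2.8) yields
$$F(y)\ge F(p_i)+G_i^T(y-p_i)\qquad\text{for all }y\in U(c).\tag{2.15}$$
Taking $y=x^*$ shows that $(y_i-p_i)^T(p_i-x^*)\ge0$, and thus
$$\|p_i-x^*\|\le\|y_i-x^*\|.\tag{2.16}$$

By (2.2), $p_i$ is a stationary point of $F_{\sigma',c_i}$. Since $\sigma/\sigma'\le1/4$,
$$\mu\|p_i-c_i\|\le2\mu\rho+\frac\sigma{\sigma'}\mu\|y_i-c\|\le2\mu\rho+\frac1{64}\le\frac1{32}.$$
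This has two consequences. First, a trial with $r\ge d_i$ is an admissible call, so by the induction hypothesis it satisfies (2.5). Second, any point satisfying (2.5) lies in $U(c_i)$, so by (2.9) it is within $\delta$ of $p_i$.

*The loop in Step 3.* We show by induction on $j$ that pass $j$ is completed and that
$$\|y_j-x^*\|\le\tfrac65\rho+j\delta,\qquad\|z_j-p_j\|\le\delta,\qquad r_j\le\max\{\eta,2d_j\}.\tag{2.17}$$
The first bound is at most $2\rho$, and it holds for $y_1=z$. Assume (2.17) for all indices below $j$, and its first inequality for $j$. Then $p_1,\dots,p_j$ are defined. Put $p_0=w_0=z$ and
$$\alpha_i=\frac i{2\lambda},\quad A_i=\frac{i(i+1)}{4\lambda},\quad w_i=w_{i-1}-\alpha_iG_i,\quad\hat y_i=\frac{A_{i-1}p_{i-1}+\alpha_iw_{i-1}}{A_i}.$$
Note that $A_i=A_{i-1}+\alpha_i$ and $y_i=(A_{i-1}z_{i-1}+\alpha_iv_{i-1})/A_i$. For $i<j$ we have
$$\|v_i-w_i\|=\Big\|\sum_{l\le i}\lambda\alpha_l(z_l-p_l)\Big\|\le\lambda A_i\delta.$$
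Hence $\hat y_1=y_1$, and $\|\hat y_i-y_i\|\le(1+i/2)\delta\le K\delta$ for $2\le i\le j$.

Let $E_i=A_i(F(p_i)-F^*)+\frac12\|w_i-x^*\|^2$. We apply (2.15) with $y=p_{i-1}$ and with $y=x^*$, and use $\lambda\alpha_i^2\le A_i$. For $i\le j$ this gives
$$\begin{aligned}E_i-E_{i-1}&\le A_iG_i^T(p_i-\hat y_i)+\tfrac12\alpha_i^2\|G_i\|^2\\&\le\lambda A_i\big(-\tfrac12d_i^2+K\delta d_i\big)\\&\le\lambda A_i\big(-\tfrac25d_i^2+\tfrac52K^2\delta^2\big).\end{aligned}$$
By (2.13), the terms containing $\delta$ sum to at most $\frac54K^5\delta^2\le\rho^2/10$. Since $E_0\le\rho^2/2$, we get
$$E_j+\frac1{10}\sum_{i=1}^ji(i+1)d_i^2\le\frac35\rho^2.\tag{2.18}$$

It follows that $d_j\le\rho$, by (2.14) if $j=1$ and by (2.18) if $j\ge2$. Let $r$ be the smallest radius in $\{\eta,2\eta,\dots,\rho\}$ with $r\ge d_j$. Then $r\le\max\{\eta,2d_j\}$. This radius and all smaller ones satisfy (2.4), because
$$\sum_{i\le j}i^2(\eta^2+4d_i^2)\le\rho^2+24\rho^2.$$
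The search therefore succeeds at or before $r$, which proves the last two inequalities in (2.17).

By (2.16) and (2.18),
$$\|z_j-x^*\|\le\|y_j-x^*\|+\delta,\qquad\|v_j-x^*\|\le\sqrt{6/5}\,\rho+\tfrac12K^2\delta\le\tfrac65\rho.$$
As $y_{j+1}$ is a convex combination of $z_j$ and $v_j$, the first inequality in (2.17) holds for $j+1$.

*The final call.* We have $A_K\ge16/\sigma$. Thus (2.9) and (2.18) give $\|p_K-x^*\|^2\le\frac3{20}\rho^2$, so $\|z_K-x^*\|\le\frac25\rho+\delta\le\rho/2$. The call in Step 4 is admissible with the same $x^*$, and the induction hypothesis completes the proof. ♢

The next lemma bounds the work of a correction. It holds whether or not the calls are admissible. Define the increasing function
$$W(t)=(1+t)^{2/7}\log^{213}(2+t),\qquad t\ge0.$$

**Lemma 2.4.** The call $\mathrm{Corr}(\bar\sigma,c,z,\bar\rho)$ uses at most $C\,W(M\bar\rho/\bar\sigma)$ evaluations.

**Proof.** Let $T$ be the cost of a call, including one evaluation at the point it returns. This pays for the tests (2.5).

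If $\xi\le2^{160}$, then $K=2^{40}$ in this call and in all calls below it that reach Step 2. Both the depth of the recursion and the number of direct subcalls are then bounded by absolute constants. Hence $T\le C_0\nu$ for an absolute constant $C_0\ge1$.

For a general call, put
$$P=\begin{cases}1,&\xi\le2^{160},\\ \max\{a,a^2/b\}^{106},&\xi>2^{160}.\end{cases}$$
We prove, by the same induction as in Lemma 2.3, that
$$T\le C_0\nu P\max\{1,\xi\}^{2/7}.\tag{2.19}$$
Let $\xi>2^{160}$ and $\chi=\min\{a,b\}$. Then $\chi\ge160$ and $2^{\chi/4-2}\le K\le\xi^{1/4}$. We mark the quantities of a direct subcall by primes. Always $a'\le a$ and $b'\ge b$, so $P'\le P$.

A trial with radius $r$ satisfies
$$1\le\frac{32\,\xi r}{\rho K^2}\le\xi'\le\frac{64\,\xi r}{\rho K^2}.\tag{2.20}$$
Let $r_i$ be the largest radius tried in pass $i$, with $r_i=0$ if there is none. By (2.4), $\sum_ii^2r_i^2\le25\rho^2$. We sum the geometric series within each pass and then apply Hölder's inequality. For $j\le K$ this gives
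$$\begin{aligned}\sum_{\text{trials in passes }i\le j}\Big(\frac{\xi'}\xi\Big)^{2/7}&\le\frac{64^{2/7}K^{-4/7}}{1-2^{-2/7}}\sum_{i\le j}\Big(\frac{r_i}\rho\Big)^{2/7}\\&\le\frac{64^{2/7}K^{-4/7}}{1-2^{-2/7}}\,25^{1/7}\Big(\sum_{i\le j}i^{-1/3}\Big)^{6/7}\le50\Big(\frac jK\Big)^{4/7}.\end{aligned}\tag{2.21}$$
We now divide the subcalls into three groups and express their costs as fractions of the right-hand side of (2.19).

*Passes $i\le\sqrt K$.* By (2.21), their fraction is at most $50K^{-2/7}\le1/12$.

*Passes $i>\sqrt K$.* We claim that $P'\le(16/17)^{106}P$. This is clear if $\xi'\le2^{160}$. Otherwise, (2.20) and $r\le5\rho/\sqrt K$ give
$$a'\le a+10-\frac\chi2\le a-\frac\chi4,\qquad b'\ge b+\frac\chi8-4\ge b+\frac\chi{16}.$$
If $a\le b$, then $\max\{a',a'^2/b'\}=a'\le\frac34a$. If $b<a$, then
$$\frac{a'^2}{b'}\le\frac{16}{17}\cdot\frac{a^2}b,\qquad a'\le a-\frac b4\le\frac34\cdot\frac{a^2}b,$$
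where the last step uses $t(1-t/4)\le3/4$ for $t=b/a\le1$. The claim follows. By (2.21), the fraction of this group is at most $50(16/17)^{106}\le1/12$.

*Step 4.* Its fraction is at most $2^{-2/7}<5/6$. If the procedure returns early, this allowance covers the evaluation at the returned point.

The three fractions sum to at most one, which proves (2.19). For the initial call, $P\le a^{212}$, and both $a$ and $\nu$ are at most $C\log(2+\xi)$. ♢

**Lemma 2.5.** Under Assumption 2.1, iteration $k$ is successful whenever
$$M_k\ge L,\qquad\mu\rho_k\le2^{-160},\qquad\gamma\rho_k\le\|g_k\|.$$

**Proof.** Write $\sigma=\sigma_k$ and $F=F_{\sigma,x_k}$. The three hypotheses are exactly (2.12). If $\|y-x_k\|=\rho_k$, then (2.8) gives
$$F(y)-F(x_k)\ge\rho_k\|g_k\|(1-\mu\rho_k)>0.$$
So $F$ has a stationary point $x^*$ with $e=\|x^*-x_k\|<\rho_k$, and the call in Step 4 is admissible. It suffices to show that one of the two trial points satisfies
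$$f(x_k)-f(x)\ge\frac\sigma2\|x-x_k\|^2,\qquad\|g(x)\|\le\frac54\sigma\|x-x_k\|,\tag{2.22}$$
since these inequalities imply (2.6).

Case (1): $e\le\sigma/(4M_k)$. By Lemma 2.2, $H_k+\sigma I\succeq\frac\sigma2I$, and the step $d$ of Step 3 has $L\|d\|\le\sigma/2$. Therefore
$$f(x_k)-f(x_k+d)\ge\frac12d^T(H_k+\sigma I)d+\frac\sigma2\|d\|^2-\frac L6\|d\|^3\ge\frac\sigma2\|d\|^2.$$
Also, $\|g(x_k+d)\|\le\sigma\|d\|+\frac L2\|d\|^2\le\frac54\sigma\|d\|$. Thus $x_k+d$ satisfies (2.22).

Case (2): $e>\sigma/(4M_k)$. Then $e\ge10\delta$ by (2.3). Let $x$ be the point of Step 4. Lemma 2.3 gives $\mu\|\nabla F(x)\|\le\sigma/4$. By (2.8) and (2.9),
$$F(x)\le F(x^*)+\frac{\sigma\delta^2}3\le F(x^*)+\frac{\sigma e^2}4\le F(x_k).$$
This is the first inequality in (2.22). The second follows from $\|g(x)\|\le\sigma\|x-x_k\|+\sigma\delta/3$ and $\|x-x_k\|\ge9\delta$. ♢

We can now prove the main result. The quality of the initial parameters is measured by
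$$\Theta=\max\{1,\ L/M_0,\ 2^{160}\mu\rho_0,\ \gamma\rho_0/\varepsilon\}.$$
If $\gamma=0$, the last entry is omitted, and $\Theta$ does not depend on $\varepsilon$.

**Theorem 2.1.** Let Assumption 2.1 hold and let $f(x_0)-\inf f\le\Delta<\infty$.

(i) If $0<\varepsilon<\|g_0\|$, then Algorithm 2.1 stops after at most
$$C\Big(\frac{\Theta\Delta}{\rho_0\varepsilon}+\log\frac{2\Theta\|g_0\|}\varepsilon\Big)W\Big(\frac{M_0\rho_0^2}\varepsilon\Big)\tag{2.23}$$
evaluations. For $\gamma=0$ and any fixed $\rho_0$ and $M_0$, this is $\tilde O(\varepsilon^{-9/7})$.

(ii) If $\varepsilon=0$ and the algorithm does not stop, then $\liminf\|g_k\|=0$. If moreover $\gamma=0$, then
$$\sum_{k=0}^\infty\|g_k\|<\infty.$$

(iii) Suppose that $\gamma=0$ and
$$f(x)-\inf f\le R\|g(x)\|\qquad\text{whenever }f(x)\le f(x_0).\tag{2.24}$$
Put $B=2+64\Theta R/\rho_0$. If $0<\varepsilon<\|g_0\|$, then the algorithm stops after at most
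$$C\,B\log\Big(\frac{B\Theta\|g_0\|}\varepsilon\Big)W\Big(\frac{M_0\rho_0^2}\varepsilon\Big)=\tilde O(\varepsilon^{-2/7})$$
evaluations, at a point where $f-\inf f\le R\varepsilon$.

**Proof.** Suppose first that $\varepsilon>0$ or $\gamma=0$. By Lemma 2.5, there are at most $\lceil\log\Theta\rceil$ unsuccessful iterations. Hence $\rho_k\ge\rho_0/(2\Theta)$ for all $k$.

Let $f_j$ and $t_j$ be the function value and the gradient norm after $j$ successful iterations, and put $\beta=\rho_0/(64\Theta)$. Then (2.6) gives
$$f_j-f_{j+1}\ge\beta\,\frac{t_{j+1}^2}{t_j}.\tag{2.25}$$
The product $M_k\rho_k^2$ never increases. For $\varepsilon>0$ we therefore have $M_k\rho_k/\sigma_k\le M_0\rho_0^2/\varepsilon$ before termination. By Lemma 2.4, each iteration costs at most $C\,W(M_0\rho_0^2/\varepsilon)$ evaluations. It remains to count the successful iterations.

(i) Suppose that $t_0,\dots,t_m>\varepsilon$ with $m\ge1$. By (2.25) and the inequality of arithmetic and geometric means,
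$$\Delta\ge\beta\varepsilon\sum_{j<m}\frac{t_{j+1}}{t_j}\ge\beta\varepsilon m\Big(\frac\varepsilon{t_0}\Big)^{1/m}.$$
Thus $m\le\max\{\log(t_0/\varepsilon),\,2\Delta/(\beta\varepsilon)\}$, and (2.23) follows.

(ii) The tolerance enters the algorithm only through the stopping test. So (i), applied to every small positive tolerance, gives $\liminf\|g_k\|=0$.

Now let $\gamma=0$. We sum (2.25) and use $t_{j+1}^2/t_j\ge2t_{j+1}-t_j$. This gives
$$\sum_{j>i}t_j\le t_i+\frac{f_i-\inf f}\beta.\tag{2.26}$$
As only finitely many iterations are unsuccessful, the series $\sum_k\|g_k\|$ converges.

(iii) Let $S_i=\sum_{j\ge i}t_j$. By (2.24) and (2.26), $S_i\le Bt_i$. Hence $S_{i+1}=S_i-t_i\le(1-1/B)S_i$, and
$$t_i\le B\,t_0\exp(-i/B).$$
There are therefore at most $1+B\ln(Bt_0/\varepsilon)$ successful iterations. ♢

Taking $M_0=L$ and $\rho_0=\rho_*$ makes $\Theta\le2^{160}$, which gives the following bound.

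**Corollary 2.1.** Under the hypotheses of Theorem 2.1, let $0<\varepsilon<\|g_0\|$ and $L\rho_*^2\ge\varepsilon$. With $M_0=L$ and $\rho_0=\rho_*$, Algorithm 2.1 stops after at most
$$C\,Q\,\log\Big(\frac{2\|g_0\|}\varepsilon\Big)\log^{213}\Big(2+\frac{L\rho_*^2}\varepsilon\Big)$$
evaluations, where $\rho_*$ and $Q$ are given by (1.5).

Part (iii) of the theorem applies to the functions $f=\omega\circ u$ in (1.4), provided that $H$ is Lipschitz continuous and $\omega$ has bounded level sets. Indeed, let $D$ be the diameter of $\{\omega\le f(x_0)\}$. Convexity of $\omega$ gives
$$f(x)-\inf f\le D\|\nabla\omega(u(x))\|\le\frac Ds\|g(x)\|$$
on the initial level set. The accelerated order $\tilde O(\varepsilon^{-2/7})$ is thus attained without access to $u$ or $\omega$.

## 3. Worst-Case Examples

In this section we show that Corollary 2.1 is sharp up to its logarithmic factors. Like the test function of [1], our examples are built from differences of consecutive coordinates. As in [17], we add a nonconvex term in each coordinate. The additional requirement here is that the Hessian be positive semidefinite wherever the gradient is small.

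Fix two $C^\infty$ functions on $\mathbb R$ with the following properties.

- The function $\varphi$ is convex, $\varphi=0$ on $(-\infty,1]$, and $\varphi'=1$ on $[2,\infty)$.
- The function $V$ satisfies $-1\le V'\le0$ and $V(4)=0$, and it is convex on $[2,\infty)$. Moreover, $V'=-1$ on $(-\infty,-2]\cup[2,3]$ and $V'=0$ on $[-1,1]\cup[4,\infty)$.

Let $m\ge2$ be even and let $N\ge m$. For $z\in\mathbb R^N$, with the convention $z_0=4m$, define
$$h(z)=\sum_{i=1}^N\varphi(z_{i-1}-z_i)+\sum_{i=1}^NV(z_i/m).\tag{3.1}$$
Then $h\ge0$ and $h(0)\le4m+3N\le7N$. The second and third derivatives of $\varphi$ and $V$ are bounded, and the linear part of the difference map has norm at most 2. So there is an absolute constant $C_1\ge1$ such that
$$-\frac{C_1}{m^2}I\preceq\nabla^2h(z)\preceq C_1I,\qquad\|\nabla^2h(z)-\nabla^2h(z')\|\le C_1\|z-z'\|.\tag{3.2}$$
We choose $C_1$ so that (3.2) also holds when the second sum in (3.1) is omitted.

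**Lemma 3.1.** If $\|\nabla h(z)\|\le1/(10\sqrt m)$, then $z_i\ge2m$ for all $i$. In particular, $\nabla^2h(z)\succeq0$ and $z_N\ne0$.

**Proof.** Put $s_i=\varphi'(z_{i-1}-z_i)\ge0$ for $1\le i\le N$, and $s_{N+1}=0$. Then
$$\partial_ih=s_{i+1}-s_i+V'(z_i/m)/m.$$
Summing and applying the Cauchy-Schwarz inequality, we get
$$s_j\ge s_i+\frac1m\sum_{l=i}^{j-1}|V'(z_l/m)|-\frac1{10}\sqrt{\frac{j-i}m},\qquad1\le i<j\le N+1.\tag{3.3}$$

We first show that
$$s_i\le3/10\qquad\text{whenever }1\le i\le N\text{ and }z_i\le4m.\tag{3.4}$$
If not, choose among these indices one with the largest $s_i$, so that $s_i>3/10$. By (3.3), $s_l>0$ for $i\le l\le\min\{i+9m,N+1\}$. Hence $i+9m\le N$, and $z_l<z_{l-1}-1$ for all these $l$. It follows that $z_l\le-2m$ for $i+6m\le l\le i+9m$. Now (3.3) gives
$$s_{i+9m}\ge s_i+3-\frac3{10}>s_i,$$
which contradicts the choice of $i$. This proves (3.4). Since $\varphi'(2)=1$, we conclude that $z_{i-1}<z_i+2$ whenever $z_i\le4m$.

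Suppose now that $j$ is the first index with $z_j<2m$. Going backwards from $j$, we find
$$2m\le z_{j-l}<2m+2l\le3m,\qquad1\le l\le m/2.$$
None of these indices is zero, because $z_0=4m$. Then (3.3) with $i=j-m/2$ gives $s_j\ge\frac12-\frac1{10}$, contrary to (3.4). ♢

In the next theorem, a method starts at $0$ and learns $f$ and all its derivatives at each point that it evaluates. Its output is counted as one of these points.

**Theorem 3.1.** There are absolute constants $c_2,C_2>0$ with the following property. Let $L,\Delta,\varepsilon>0$ and $\gamma,\mu\ge0$ satisfy $L\rho_*^2\ge C_2\varepsilon$. For every deterministic method there are an integer $N\ge c_2Q$ and a $C^\infty$ function $f$ on $\mathbb R^{2N}$ such that Assumption 2.1 holds, $f(0)-\inf f\le\Delta$, and $\|g\|>\varepsilon$ at each of the first $N$ points evaluated.

**Proof.** We will choose a number $\varrho\in\{10C_1\rho_*,\ \rho_*/70\}$. Let $m$ be the largest even integer with
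$$10C_1\varepsilon m^{7/2}\le L\varrho^2.$$
If $C_2$ is large enough, then $m\ge2$ and $m\ge C^{-1}(L\rho_*^2/\varepsilon)^{2/7}$. Put $\ell=\varrho m^{-3/2}$ and $A=10\varepsilon\varrho/m$, and define
$$f(x)=A\,h(Z^Tx/\ell),$$
where the matrix $Z$ has orthonormal columns $u_1,\dots,u_N$. By (3.2), the Hessian of $f$ is Lipschitz continuous with constant $C_1A/\ell^3\le L$. Furthermore,
$$\|g(x)\|=10\varepsilon\sqrt m\,\|\nabla h(Z^Tx/\ell)\|.\tag{3.5}$$

Case (1): $\Delta\ge700C_1\varepsilon\rho_*$. Then $\rho_*$ equals $1/\mu$ or $\varepsilon/\gamma$. Take $\varrho=10C_1\rho_*$ and $N=\lfloor\Delta m/(70\varepsilon\varrho)\rfloor$. We have $N\ge m$, $N\ge c_2Q$, and $f(0)-\inf f\le7NA\le\Delta$.

By (3.2), $H\succeq-(\varepsilon/\rho_*)I$ everywhere. Where $\|g\|>\varepsilon$, we have $\varepsilon/\rho_*\le\gamma+\mu\|g\|$. Where $\|g\|\le\varepsilon$, Lemma 3.1 and (3.5) give $H\succeq0$. Thus (1.3) holds. Lemma 3.1 also shows that
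$$u_N^Tx=0\quad\Longrightarrow\quad\|g(x)\|>\varepsilon.\tag{3.6}$$

Case (2): $\Delta<700C_1\varepsilon\rho_*$. Take $\varrho=\rho_*/70$ and $N=m$, and omit the second sum in (3.1). Then $f$ is convex, $N\ge c_2Q$, and $f(0)-\inf f\le4mA\le\varepsilon\rho_*\le\Delta$.

If $z_N=0$, then some difference $z_{i-1}-z_i$ is at least 4. For this index, $\sum_{l\ge i}\partial_lh(z)=-1$, so $\|\nabla h(z)\|\ge1/\sqrt m$. By (3.5), the implication (3.6) holds again.

In both cases we choose $Z$ by the usual resisting oracle argument [16]. When the method names its $t$th point, choose a unit vector $u_t$ orthogonal to the first $t$ points and to $u_1,\dots,u_{t-1}$. This is possible in $\mathbb R^{2N}$ for every $t\le N$.

At the $t$th point, the coordinates $z_l$ with $l\ge t$ vanish. Since $\varphi$ and $V$ are constant near zero, all terms of (3.1) with index greater than $t$ are constant near that point. The reply therefore depends only on $u_1,\dots,u_t$, and it agrees with the final function $f$. All $N$ points are orthogonal to $u_N$, so (3.6) completes the proof. ♢

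For fixed $L,\Delta,\mu>0$ and $\gamma=0$, the theorem gives $\Omega(\varepsilon^{-9/7})$ as $\varepsilon\to0$. The gradient of the example has Lipschitz constant at most $CL^{4/7}\rho_*^{1/7}\varepsilon^{3/7}$, which tends to zero. Restoring the Lipschitz gradient assumption of [1] would therefore not improve the exponent.

The restriction $L\rho_*^2\ge C_2\varepsilon$ marks the range in which (1.3) is useful. Suppose that it fails while $L\Delta^2\ge C_2\varepsilon^3$. We may then apply Theorem 3.1 with smaller $\gamma$ and $\mu$, chosen so that equality holds in the restriction. This gives $\Omega(\Delta\sqrt L\,\varepsilon^{-3/2})$, which cubic regularization attains [15].

Other powers of the gradient norm can be treated in the same way.

**Corollary 3.1.** Fix $L,\Delta,\kappa>0$ and $1/2<\theta\le1$. Consider the functions with $L$-Lipschitz Hessian and $f(x_0)-\inf f\le\Delta$ that satisfy $H+\kappa\|g\|^\theta I\succeq0$ everywhere. As $\varepsilon\to0$, Algorithm 2.1 with $M_0=L$ and $\rho_0=\varepsilon^{1-\theta}/\kappa$ stops after $\tilde O(\varepsilon^{-(12-3\theta)/7})$ evaluations. In unrestricted dimension, every deterministic method needs $\Omega(\varepsilon^{-(12-3\theta)/7})$ evaluations in the worst case.

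**Proof.** Since $t^\theta\le\varepsilon^\theta+\varepsilon^{\theta-1}t$ for $t\ge0$, condition (1.3) holds with $\gamma=\kappa\varepsilon^\theta$ and $\mu=\kappa\varepsilon^{\theta-1}$. For small $\varepsilon$ we have $\rho_*=\varepsilon^{1-\theta}/\kappa$ and $L\rho_*^2\ge C_2\varepsilon$. Corollary 2.1 gives the upper bound.

For small $\varepsilon$, Case (1) of Theorem 3.1 applies. Its function has $H\succeq-\kappa\varepsilon^\theta I$ everywhere and $H\succeq0$ where $\|g\|\le\varepsilon$. It therefore belongs to the present class, and the lower bound follows. ♢

## 4. Concluding Remarks

For a function that is bounded below and has a Lipschitz Hessian, positive semidefiniteness of $H+\mu\|g\|I$ is enough to accelerate the regularized Newton method. With nested corrections, the gradient norms are summable and the complexity exponent is $9/7$, which no deterministic method can improve in unrestricted dimension. Under the gradient domination condition (2.24), the exponent is $2/7$, as for convex problems.

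These results concern the modified method, and we claim no such bounds for the unchanged algorithm of [1]. The constants and the power of the logarithm in our analysis are very large, so the bounds settle the exponents but say nothing about practical speed. It remains open whether the logarithmic factors can be removed when $\mu>0$, and whether Theorem 3.1 extends to randomized methods.
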